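# A sharp bound on the gain from adaptive block selection in coordinate descent for the matrix equation $AX=B$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare adaptive and oblivious block selection in coordinate descent with exact block minimization for $\min_X\|AX-B\|_F$, where $A$ has full column rank $p$ and $B$ has $q$ columns. Cost is the worst-case number of steps needed to halve the error. We prove that the best adaptive rule with $k$ columns per step beats the best randomized rule that ignores $B$ and uses $m\ge k$ columns per step by a factor of at most $O(1+k^2\ln p/(qm))$. This order is attained whenever $k$ exceeds an absolute constant and $p$ exceeds a fixed power of $k$. The extremal matrices have polynomial condition number and consist of tight clusters of columns. The adaptive rule takes one column from each cluster, found by exhaustive search. In contrast, for every $A$ of full column rank and every partition, any one-step guarantee for the maximum-residual rule of the k-means clustering-based CD method is matched within a factor $1+\pi^2/4$ by a fixed sampling distribution.

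**Keywords:** matrix equation; least-squares; block coordinate descent; greedy selection; clustering; high-dimensional expanders

**Mathematics Subject Classification:** 15A24, 65F10, 68W20

## 1. Introduction

This paper concerns the least-squares (LS) problem

$$\min_{X\in\mathbb R^{p\times q}}\|AX-B\|_F, \tag{1.1}$$

where $A\in\mathbb R^{n\times p}$ has full column rank and $B\in\mathbb R^{n\times q}$. A step of block coordinate descent (CD) selects some columns of $A$ and minimizes over the corresponding rows of $X$. One selection serves all $q$ right-hand sides.

Selection rules fall into two classes. *Oblivious* rules may depend on $A$ but not on $B$. They include cyclic orders, random sampling [2], volume sampling and its relatives [4, 5], and the optimal probabilities given by a semidefinite program [3]. *Adaptive* rules inspect the residual. They include the Gauss–Southwell rule and its block versions [6–9]. Recently, Dai, Liang, Li, Zhao and Shen [1] proposed the adaptive method MCCD($k$) for (1.1). It groups the columns into $k$ clusters by k-means and takes the column with the largest normal-equation residual from each cluster.

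Inspecting the residual is expensive, so one would like to know how much it can save. Nutini et al. [6] proved a rate for the Gauss–Southwell rule that can be far better than that of uniform sampling. Gower, Molitor, Moorman and Needell [10] proved that the guarantee for the best-block rule dominates that of every fixed distribution on the same blocks. These results do not determine the size of the advantage over the *best* distribution. For single columns it is at most $\pi/2$, by a theorem of Nesterov [11] (see Remark 1). We know of no earlier determination for blocks.

We settle this question up to constants when $k\ge k_0$ and $p\ge k^{C}$, where $k_0$ and $C$ are absolute constants. Let $T^{\rm ad}_{k,q}(A)$ and $T^{\rm ob}_m(A)$ be the worst-case numbers of steps in which the best adaptive rule with $k$ columns and the best oblivious rule with $m\ge k$ columns halve the error. We prove that

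$$\sup_A\ \frac{T^{\rm ob}_m(A)}{T^{\rm ad}_{k,q}(A)}=\Theta\Big(1+\frac{k^2\ln p}{qm}\Big), \tag{1.2}$$

where $A$ ranges over matrices of full column rank with at most $p$ columns. The upper bound holds for all $k$ and $p$.

Thus, for one right-hand side, adaptivity can save a factor of order $k\ln p$ at equal block size, which can be a power of $p$. An oblivious rule may need blocks of *quadratic* size $k^2\ln p$ to catch up. The largest possible advantage decays like $1/q$ and is bounded once $q\ge k\ln p$.

The extremal matrices have the geometry envisaged in [1], and blocks with one column per cluster realize the gain. However, these columns are chosen jointly. We show that the cluster-by-cluster rule of [1] never has a one-step guarantee more than $3.47$ times better than that of a fixed distribution.

The upper bound in (1.2) combines two known ideas: Gaussian rank reduction [12, 13] and the averaging of random projections [14]. The main work is the lower bound. It requires a real linear code of length $p$ with $p^{\Omega(k)}$ words of weight at most $k$, in which any $m\le k^2\ln p$ positions support a subcode of dimension only $O(m/k)$. The closest construction we know is that of Bhattiprolu, Guruswami, Lee and Ren [17], which controls subcodes of dimension two.

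Our code is a real Tanner code, as in [16], built on the high-dimensional expanders of Kaufman and Oppenheim [18]. We also borrow the linearization of label constraints from [15], the use of lossless expansion in $\ell_1$ from [20], and the use of shattered sets from [21].

Section 2 collects the results we quote. Section 3 defines the methods and their costs. Section 4 proves the upper bounds, and Section 5 constructs the extremal matrices. Section 6 discusses what remains open.

## 2. Preliminary knowledge

Write $[p]=\{1,\dots,p\}$. The $j$th column of $A$ is $A_{(j)}$. For a block $S\subseteq[p]$, the corresponding column submatrix is $A_S$, and $P_S=A_SA_S^\dagger$. The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm tr}$ denote the Euclidean or spectral norm, the $\ell_1$ norm, and the trace norm.

**Lemma 2.1.**

(i) (Lewis [22]) *Every $n_0$-dimensional subspace of a coordinate space is the range of a matrix with $n_0$ columns whose nonzero rows $y_a^T$ satisfy $\sum_a y_ay_a^T/\|y_a\|=I$.*

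(ii) (Powers–Størmer [23]) *Positive semidefinite matrices satisfy $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_{\rm tr}$.*

(iii) (Sauer–Shelah [24]) *If $\mathcal F\subseteq\{0,1\}^\nu$ and $|\mathcal F|>\sum_{i<h}\binom\nu i$, then there are $h$ positions on which $\mathcal F$ shows all $2^h$ patterns.*

Consider a family of $d$-element sets of vertices, called *facets*. Its *walk* chooses a uniform facet containing the current vertex and moves to a uniform other vertex of that facet. The *link* of a vertex $v$ is the family of sets $\sigma\setminus\{v\}$, where $\sigma$ is a facet containing $v$.

**Lemma 2.2** (Kaufman–Oppenheim [18]; see also [19, Section 4 and Theorem 5.7]). *For all $d\ge3$ and $\lambda>0$ there are an integer $D$ and families of $d$-element facets on $N_1<N_2<\cdots$ vertices with the following properties. The ratios $N_{i+1}/N_i$ are bounded. Every vertex lies in exactly $D$ facets. The walks of the family and of all its vertex links have second largest eigenvalue at most $\lambda$.*

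The vertices are the cosets in $SL_d(\mathbb F[x]/(x^i))$ of $d$ subgroups of equal order, where $\mathbb F$ is a fixed finite field. For large $i$ this order does not depend on $i$, which gives the regularity and the bounded ratios.

## 3. Adaptive and oblivious CD methods for the LS problem (1.1)

All methods considered here have the following form.

**Algorithm 1:** Block CD with exact minimization

Step 1: Input $A$ and $B$, and set $X^{(0)}=O$.

Step 2: For $t=0,1,\dots$, select a block $S$ and compute $X^{(t+1)}=X^{(t)}+I_SA_S^\dagger(B-AX^{(t)})$.

Let $X^*=A^\dagger B$. The error $R^{(t)}=A(X^*-X^{(t)})$ has its columns in the range of $A$ and obeys

$$R^{(t+1)}=(I-P_S)R^{(t)},\qquad \|R^{(t+1)}\|_F^2=\|R^{(t)}\|_F^2-\|P_SR^{(t)}\|_F^2. \tag{3.1}$$

From now on, all vectors $r$ and all columns of matrices $R$ lie in the range of $A$. We distinguish three kinds of selection.

- **Adaptive selection.** $T^{\rm ad}_{k,q}(A)$ is the least $t$ such that, for every $B\in\mathbb R^{n\times q}$, some sequence of $t$ blocks of size at most $k$ gives $\|R^{(t)}\|_F^2\le\frac14\|R^{(0)}\|_F^2$.
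- **Oblivious selection.** $T^{\rm ob}_m(A)$ is the least $t$ such that some random sequence of $t$ blocks of size at most $m$ gives $\mathbb E\|R^{(t)}\|_F^2\le\frac14\|R^{(0)}\|_F^2$ for every $B$. The law of the sequence may depend on $A$ in any way, and the blocks need not be independent. This number does not depend on $q$.
- **The MCCD($k$) rule [1].** Given clusters $S_1,\dots,S_k$ partitioning $[p]$, it takes from each $S_i$ an index maximizing $\|A_{(j)}^TR^{(t)}\|$. The result is a *transversal*, that is, a block with one index in each cluster. We write $\mathcal T$ for the family of transversals.

For a family $\mathcal B$ of blocks covering $[p]$, put

$$\alpha_q(\mathcal B)=\min_{O\ne R\in\mathbb R^{n\times q}}\ \max_{S\in\mathcal B}\frac{\|P_SR\|_F^2}{\|R\|_F^2},\qquad \rho(\mathcal B)=\max_\mu\ \min_{r\neq0}\frac{\mathbb E_{S\sim\mu}\|P_Sr\|^2}{\|r\|^2},$$

where $\mu$ ranges over distributions on $\mathcal B$. For $q=1$ these are the constants of [10], with the distribution optimized. Let $\mathcal B_k$ consist of all nonempty blocks of size at most $k$, so that $|\mathcal B_k|\le p^k$.

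## 4. Convergence analysis

We first show that these one-step constants determine the iteration counts, even for rules that plan ahead.

**Lemma 4.1.** *We have $\rho(\mathcal B)=\alpha_p(\mathcal B)\le\alpha_q(\mathcal B)$ for every $q$. Moreover,*

$$\frac1{4\alpha_q(\mathcal B_k)}\le T^{\rm ad}_{k,q}\le\frac3{\alpha_q(\mathcal B_k)},\qquad \frac1{4\rho(\mathcal B_m)}\le T^{\rm ob}_m\le\frac3{\rho(\mathcal B_m)}.$$

*Proof.* By the minimax theorem, $\rho(\mathcal B)=\min_\Sigma\max_S{\rm tr}(P_S\Sigma)$, where $\Sigma$ ranges over positive semidefinite matrices of trace one supported on the range of $A$. Writing $\Sigma=RR^T$, for which $p$ columns suffice, gives the first assertion.

For the upper bounds, apply (3.1) with the best block at each step, or with independent samples from the best $\mu$. Then use $\lceil(\ln4)/a\rceil\le3/a$ for $0<a\le1$.

For the lower bounds, let $P_1,\dots,P_t$ be the projectors used. By (3.1), $\sum_i\|P_iR^{(i-1)}\|_F^2\le\|R^{(0)}\|_F^2$. Hence

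$$\langle R^{(0)},R^{(0)}-R^{(t)}\rangle=\sum_{i}\langle P_iR^{(0)},P_iR^{(i-1)}\rangle\le\Big(\sum_i\|P_iR^{(0)}\|_F^2\Big)^{1/2}\|R^{(0)}\|_F.$$

If the error has been halved, the left side is at least $\frac12\|R^{(0)}\|_F^2$. Taking for $R^{(0)}$ a minimizer in $\alpha_q(\mathcal B_k)$ gives $t\,\alpha_q(\mathcal B_k)\ge\frac14$. In the oblivious case, take expectations and use a minimizer in $\alpha_p(\mathcal B_m)$. □

**Lemma 4.2.** *With $x=(\ln|\mathcal B|)/q$, we have $\alpha_q(\mathcal B)\le(1+2\sqrt x+2x)\rho(\mathcal B)$.*

*Proof.* We may assume $x>0$. Write $\rho=\rho(\mathcal B)$. Let $R_*$ be a minimizer in $\alpha_p(\mathcal B)$ with $\|R_*\|_F=1$. Put $R=R_*\Omega$, where $\Omega\in\mathbb R^{p\times q}$ is standard Gaussian, so that $\mathbb E\|R\|_F^2=q$.

The variable $\xi_S=\|P_SR\|_F^2/\rho$ is a combination of independent $\chi^2_q$ variables, with nonnegative coefficients of sum at most one. For $0<\theta<\frac12$ it follows that

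$$\mathbb Ee^{\theta\xi_S}\le(1-2\theta)^{-q/2}\le\exp\Big(q\theta+\frac{q\theta^2}{1-2\theta}\Big).$$

Summing over $S$ and using Jensen's inequality, we obtain

$$\frac{q\,\alpha_q(\mathcal B)}\rho\le\mathbb E\max_S\xi_S\le\frac{qx}\theta+q+\frac{q\theta}{1-2\theta}.$$

Choose $1/\theta=2+x^{-1/2}$. □

**Lemma 4.3.** *For every positive integer $j$, we have $1/\rho(\mathcal B_{jk})\le1+1/(j\rho(\mathcal B_k))$.*

*Proof.* Sample $j$ independent blocks from an optimal distribution on $\mathcal B_k$. Let $P_1,\dots,P_j$ be their projectors, let $S$ be their union, and put $\bar P=\mathbb EP_1$. Given $r$, set

$$z=\sum_iP_i\,(I+(j-1)\bar P)^{-1}r .$$

Since $z$ lies in the range of $A_S$,

$$\mathbb E\|P_Sr\|^2\ge\mathbb E\big(2r^Tz-\|z\|^2\big)=r^Tj\bar P(I+(j-1)\bar P)^{-1}r\ge\frac{j\rho(\mathcal B_k)}{1+(j-1)\rho(\mathcal B_k)}\|r\|^2.\qquad\square$$

**Theorem 4.1.** *For every $A\in\mathbb R^{n\times p}$ of full column rank, all $m\ge k\ge1$ and all $q\ge1$,*

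$$T^{\rm ob}_m(A)\le36\Big(1+\frac{2k^2\ln p}{qm}\Big)\,T^{\rm ad}_{k,q}(A).$$

*Proof.* Let $j=\lfloor m/k\rfloor\ge m/(2k)$. Since $1+2\sqrt x+2x\le2+3x$, Lemmas 4.2 and 4.3 give

$$\frac{\alpha_q(\mathcal B_k)}{\rho(\mathcal B_m)}\le1+\frac{2+3k(\ln p)/q}{j}\le3+\frac{6k^2\ln p}{qm}.$$

Now apply Lemma 4.1. □

For the rule of [1], a much stronger comparison holds.

**Theorem 4.2.** *Let $A$ have full column rank, and fix any partition into $k$ clusters and any $q$. Suppose that a step of MCCD($k$) satisfies $\|R^{(t+1)}\|_F^2\le(1-\theta)\|R^{(t)}\|_F^2$ for every possible error $R^{(t)}$, where $\theta>0$. Then*

$$\rho(\mathcal T)\ge\frac{\theta}{1+\pi^2/4}.$$

*Proof.* Padding with zero columns reduces the hypothesis to $q=1$. Put $G=A^TA$ and $|g|^2=g^TG^{-1}g$. The map $r\mapsto g=A^Tr$ is a bijection onto $\mathbb R^p$. It satisfies $\|r\|=|g|$ and $\|P_Sr\|^2=g_S^TG_{SS}^{-1}g_S$.

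Let $R\in\mathbb R^{n\times p}$ have rank $p$, and put $\Gamma=A^TRR^TA$ and $\sigma_j^2=\Gamma_{jj}$. Let $j_i$ maximize $\sigma_j$ on $S_i$, and let $S=\{j_1,\dots,j_k\}$. Take independent $g,g'\sim N(0,\Gamma)$ and $0<\eta<1$.

Let $u$ agree with $g$ on $S$ and vanish elsewhere. Let $v$ and $v'$ vanish on $S$, and put

$$v_j=\eta\,\frac{\sigma_j}{\sigma_{j_i}}\,|g_{j_i}|\,{\rm sign}(g_j'),\qquad v'_j=g'_j\qquad(j\in S_i\setminus\{j_i\}),$$

where $|g_{j_i}|$ is an ordinary absolute value. When $A^Tr=u+v$, the rule selects $S$ almost surely. Since $\mathbb E[v\mid g]=0$, the hypothesis gives

$$\|P_SR\|_F^2=\mathbb E\,g_S^TG_{SS}^{-1}g_S\ge\theta\,(\mathbb E|u|^2+\mathbb E|v|^2).$$

For $j,l\notin S$ we have $\mathbb Ev_jv'_l=(2\eta/\pi)\Gamma_{jl}$. Thus $v-(2\eta/\pi)v'$ is uncorrelated with $v'$, as in Rietz's argument [25], and $\mathbb E|v|^2\ge(2\eta/\pi)^2\,\mathbb E|v'|^2$.

The vectors $g-u$ and $v'$ have the same law. The triangle and Cauchy–Schwarz inequalities therefore give

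$$\|R\|_F^2=\mathbb E|g|^2\le\Big(\sqrt{\mathbb E|u|^2}+\sqrt{\mathbb E|v'|^2}\Big)^2\le\Big(1+\frac{\pi^2}{4\eta^2}\Big)(\mathbb E|u|^2+\mathbb E|v|^2).$$

Let $\eta\to1$. Matrices $R$ of rank $p$ are dense, and $\rho(\mathcal T)=\alpha_p(\mathcal T)$, so the result follows. □

**Remark 1.** For unit columns, $1/\alpha_1(\mathcal B_1)$ is the maximum of $g^TG^{-1}g$ over the cube $[-1,1]^p$, and $1/\rho(\mathcal B_1)$ is its semidefinite relaxation. Nesterov's theorem [11] bounds their ratio by $\pi/2$. The large gap in Section 5 is therefore specific to blocks.

**Remark 2.** We do not use the rate stated in [1, Theorem 4.1], because it can fail. Take the unit columns $(1,0,0)^T$, $(\sqrt3/2,1/2,0)^T$ and $(0,\sqrt{1-\epsilon^2},\epsilon)^T$, the clusters $\{1,2\}$ and $\{3\}$, and the error $(0,0,1)^T$. Each transversal removes a fraction $O(\epsilon^2)$ of the squared error, whereas that theorem promises $\frac23(1-\sqrt3/2)$. The last inequality in [1, (4.5)] requires the error to lie in the range of each $A_{S_i}$.

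## 5. Extremal examples

We now show that Theorem 4.1 is sharp. We first construct a code and then turn it into a matrix.

### 5.1. Labels with few collisions

Set $\varepsilon=1/50$. For an integer $b\ge3$, define

$$\beta=\frac1{4b},\quad i_0=\Big\lceil\log_2\frac4\beta\Big\rceil,\quad\gamma=\frac\varepsilon{i_0+1},\quad\eta=\frac\gamma{2^{i_0+1}},\quad\lambda=\frac{\beta\eta^2}{32}.$$

Since $\gamma$ has order $1/\ln b$, we can fix $b$ so that $(1-\gamma/4)^{b-1}<\beta/8$. Fix $d\ge\max\{b,1+1/\lambda\}$, and take a family from Lemma 2.2 with $N$ vertices. All these parameters except $N$ are absolute constants.

Let $\mu_v$ be the law of one step of the walk from $v$. By regularity, $\mu_v(u)=\mu_u(v)$. For a facet $\sigma\ni v$, let $\mu_{v,\sigma}$ be the uniform law on $\sigma\setminus\{v\}$. If $\sigma\ni v$ is uniform and $I$ is any set of vertices, then

$$\mathbb E_\sigma\big(\mu_{v,\sigma}(I)-\mu_v(I)\big)^2\le2\lambda\,\mu_v(I). \tag{5.1}$$

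Indeed, let $f=1_I-\mu_v(I)$, and let $W$ be the walk of the link of $v$. The left side equals $\frac1{d-1}\langle f,f\rangle+\frac{d-2}{d-1}\langle f,Wf\rangle$ in $L^2(\mu_v)$.

A *cell* is a pair $(\sigma,\tau)$, where $\sigma$ is a facet and $\tau\subseteq\sigma$ has $b$ elements. We say that the cell contains the vertices of $\tau$. Each vertex lies in $\Delta=D\binom{d-1}{b-1}$ cells, and there are $N\Delta/b$ cells in total.

Let $s$ be a positive integer, and let $M$ be a power of two with $M^\beta\ge3s$. We will assign elements of $\mathbb Z_M$ to the cells. For a set $Y$ of words, write $Y_i$ for the set of symbols occurring in position $i$.

**Lemma 5.1.** *There is $\mathcal C\subseteq\mathbb Z_M^\Delta$ with $|\mathcal C|\ge\frac12M^{(1-2\beta)\Delta}$ such that every nonempty $Y\subseteq\mathcal C$ with $|Y|\le s$ satisfies*

$$\frac1\Delta\sum_{i=1}^\Delta|Y_i|\ge1+\beta(|Y|-1). \tag{5.2}$$

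*Proof.* Keep each word independently with probability $M^{-2\beta\Delta}$. Consider sets of size $y\in[2,s]$ that violate (5.2) and contain a given word. Such a set is specified by one of at most $y^{y-1}$ equality patterns in each position, together with fewer than $\beta\Delta(y-1)$ new symbols. There are therefore at most $(sM^\beta)^{\Delta(y-1)}$ such sets.

Given that the word is kept, the probability that it lies in a kept violating set is at most $\sum_{y\ge2}(sM^{-\beta})^{\Delta(y-1)}\le\frac12$. Delete all words lying in such sets. The expected number of remaining words is at least $\frac12M^{(1-2\beta)\Delta}$. □

At each vertex $v$, identify the $\Delta$ positions with the cells containing $v$. Let $\mathcal C_v$ be a translate of $\mathcal C$, and call its words the *labels at $v$*. Property (5.2) is preserved by translation.

An assignment to all cells is *valid* if it restricts to a label at every vertex. We regard assignments as strings of

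$$\nu=(N\Delta/b)\log_2M$$

bits. For independent uniform translates, the expected number of valid assignments is at least

$$M^{N\Delta/b}\big(\tfrac12M^{-2\beta\Delta}\big)^N\ge M^{\beta N\Delta}=2^{\nu/4}. \tag{5.3}$$

Fix translates for which there are at least $2^{\nu/4}$ valid assignments.

For labels $a,a'$ at $v$ and a neighbor $u$, write $a\sim_ua'$ if they agree on all cells containing both $u$ and $v$. The next lemma shows that such collisions are rare within every small set of labels.

**Lemma 5.2.** *If $Y\subseteq\mathcal C_v$ and $|Y|\le s$, then*

$$\sum_u\mu_v(u)\big(|Y|-|Y/{\sim_u}|\big)\le\varepsilon|Y|. \tag{5.4}$$

*Proof.* For $a\in Y$, let $I_a$ be the set of neighbors $u$ such that $a\sim_ua'$ for some $a'\in Y\setminus\{a\}$. Put ${\rm col}(a,Y)=\mu_v(I_a)$. Deleting $a$ lowers the left side of (5.4) by exactly ${\rm col}(a,Y)$. It therefore suffices to find a label with ${\rm col}(a,Y)\le\varepsilon$ in every nonempty $Y$ of size at most $s$.

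We prove the following claim for $i=0,\dots,i_0+1$:

> If $1\le|Y|\le s$, and if also $|Y|\le2^i$ when $i\le i_0$, then some $a\in Y$ has ${\rm col}(a,Y)\le i\gamma$.

The case $i=0$ is trivial, and the case $i=i_0+1$ is what we need. Suppose that the claim holds for some $i\le i_0$ and that $Y$ violates it for $i+1$. Then $|Y|\ge2$. Split each $I_a$ into disjoint sets $I_{a,a'}$, indexed by $a'\in Y\setminus\{a\}$, such that $a\sim_ua'$ for all $u\in I_{a,a'}$.

Choose a uniform facet $\sigma\ni v$. Call $a$ *bad* if $\mu_{v,\sigma}$ and $\mu_v$ differ by more than $\eta$ on $I_a$ or on some $I_{a,a'}$. By (5.1), disjointness and Chebyshev's inequality, this has probability at most $4\lambda/\eta^2=\beta/8$.

Given $\sigma$, draw $u_1,\dots,u_{b-1}$ from $\sigma\setminus\{v\}$ without replacement. After $j$ draws, consider the connected components of the graph on $Y$ generated by $\sim_{u_1},\dots,\sim_{u_j}$. Call a component *active* if it has at most $2^i$ labels and none of them is bad.

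By the induction hypothesis, an active component $K$ contains a label $a$ with $\sum_{a'\in K\setminus\{a\}}\mu_v(I_{a,a'})\le i\gamma$. Since $\mu_v(I_a)>(i+1)\gamma$ and $a$ is not bad,

$$\mu_{v,\sigma}\Big(\bigcup_{a'\notin K}I_{a,a'}\Big)\ge\gamma-2^i\eta\ge\frac\gamma2 .$$

No vertex of this union has been drawn, because $K$ is a component. Hence the next draw joins $K$ to another component with probability at least $\gamma/2$.

A newly formed active component is a union of at least two old active components. Each draw therefore multiplies the expected number of active components by at most $1-\gamma/4$. After the last draw, we have the following counts.

- The expected number of active components is less than $\beta|Y|/8$.
- The expected number of components containing a bad label is at most $\beta|Y|/8$.
- The number of components larger than $2^i$ is at most $1$ if $i<i_0$, and at most $\beta|Y|/4$ if $i=i_0$.

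All labels in a component agree on the cell $(\sigma,\{v,u_1,\dots,u_{b-1}\})$, which is uniform among the cells containing $v$. Thus the left side of (5.2) is less than $1+\beta|Y|/2\le1+\beta(|Y|-1)$. This is a contradiction. □

### 5.2. The code

Let $\mathcal L=\{(v,a):a\in\mathcal C_v\}$. We define a matrix $U_0$ with columns indexed by $\mathcal L$.

Orient each pair of neighbors $u,v$ arbitrarily. For every assignment $\zeta$ to the cells containing both, there is one row. Its entry is $\mu_v(u)$ on the labels at $v$ that extend $\zeta$. Its entry is $-\mu_v(u)$ on the labels at $u$ that extend $\zeta$. All other entries vanish. We call these two sets of labels the *sides* of the row, and $\mu_v(u)$ its *weight*.

Each column of $U_0$ has $\ell_1$ norm one and fewer than $N$ nonzero entries.

**Lemma 5.3.** *Let $U$ be a direct sum of any number of copies of $U_0$. Let $V$ be a subspace of vectors supported in a set $Z$ with $|Z|\le s$. If $\|Ux\|_1\le\varepsilon\|x\|_1$ for all $x\in V$, then $\dim V\le2|Z|/N$.*

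*Proof.* Let $n_0=\dim V>0$, and take the vectors $y_a$, $a\in Z$, from Lemma 2.1(i). Put $\psi(y)=yy^T/\|y\|$ and $\psi(0)=O$. Then $\sum_a\psi(y_a)=I$ and $\sum_a\|y_a\|=n_0$. We will use

$$\|\psi(y)\|_{\rm tr}=\|y\|,\qquad\|\psi(y)-\psi(y')\|_{\rm tr}\le3\|y-y'\|. \tag{5.5}$$

To see the inequality for nonzero vectors, write $\hat y=y/\|y\|$. Then $\psi(y)-\psi(y')=(y-y')\hat y^T+y'(\hat y-\hat y')^T$, and $\|y'\|\,\|\hat y-\hat y'\|\le2\|y-y'\|$.

For a row $e$ of $U$, let $\omega_e$ be its weight. Let $\delta_e$ be the norm of the difference between the sums of the $y_a$ over its two sides. Apply the hypothesis to $x_a=y_a^T\xi$, with $\xi$ standard Gaussian, and take expectations. This gives

$$\sum_e\omega_e\delta_e\le\varepsilon n_0 .$$

On each side of $e$, call one vector $y_a$ of largest norm the *leader*. An empty side has leader $0$. Let $\delta'_e$ be the sum of the norms of the nonleaders on both sides. Apply (5.4), at each vertex of each copy, to the labels with $\|y_a\|>\theta$. Summing and integrating over $\theta>0$ gives

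$$\sum_e\omega_e\delta'_e\le\varepsilon n_0 .$$

The two leaders of $e$ differ in norm by at most $\delta_e+\delta'_e$, in the sense that their difference has at most this length. By (5.5), the sums of $\psi(y_a)$ over the two sides are within $3\delta_e+4\delta'_e$ of each other in trace norm.

Let $\Sigma_v$ be the sum of $\psi(y_a)$ over the labels at $v$ in all copies. For given neighbors $u,v$, the sides of their rows partition the labels at $u$ and at $v$. Therefore

$$\sum_{\{u,v\}}\mu_v(u)\,\|\Sigma_u-\Sigma_v\|_{\rm tr}\le7\varepsilon n_0 .$$

Put $\Theta=\frac1N\sum_v\Sigma_v^{1/2}$. Lemma 2.1(ii) and the spectral gap $1-\lambda\ge\frac12$ of the walk give

$$n_0-N\|\Theta\|_F^2=\sum_v\|\Sigma_v^{1/2}-\Theta\|_F^2\le14\varepsilon n_0 .$$

On the other hand, $\Theta^2\preceq\frac1N\sum_v\Sigma_v=I/N$ and $\sum_v{\rm rank}\,\Sigma_v\le|Z|$. By the Cauchy–Schwarz inequality,

$$0.72\,n_0\le N\|\Theta\|_F^2\le\frac1{\sqrt N}\sum_v{\rm tr}\,\Sigma_v^{1/2}\le\sqrt{\frac{|Z|\,n_0}N}.$$

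Since $0.72^2>\frac12$, the lemma follows. □

The kernel of $U_0$ nevertheless contains many sparse vectors. Let $h$ be the largest power of two not exceeding $\nu/32$. Then $\sum_{i<h}\binom\nu i<2^{\nu/4}$. By (5.3) and Lemma 2.1(iii), the valid assignments show all patterns on some $h$ bits.

For each $z\in\{0,1\}^h$, choose a valid assignment showing $z$. Let $x(z)\in\{0,1\}^{\mathcal L}$ indicate its $N$ labels, one at each vertex.

For each of the $h$ bits, fix a vertex of its cell. Form a row that records the value of this bit on the labels at that vertex and vanishes elsewhere. These rows form a $0/1$ matrix $\Phi_0$, and

$$U_0x(z)=0,\qquad\Phi_0x(z)=z\qquad(z\in\{0,1\}^h). \tag{5.6}$$

### 5.3. The matrix

**Theorem 5.1.** *There are absolute constants $c,C,k_0>0$ with the following property. For all $k\ge k_0$ and $p\ge k^C$, there is a matrix $A$ of full column rank, with at most $p$ columns and condition number at most $p^C$, whose columns are partitioned into at most $k$ clusters so that:*

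(i) *two columns have cosine at least $0.98$ if they are in the same cluster, and at most $0.01$ otherwise;*

(ii) *$\alpha_q(\mathcal T)\ge1/(265\,pq)$ for every $q$;*

(iii) *$\rho(\mathcal B_m)\le m/(c\,p\,k^2\ln p)$ whenever $k\le m\le k^2\ln p$.*

*Proof.* **Parameters.** Take the largest $N\le k/3$ offered by Lemma 2.2. Put $s=\lfloor k^2\ln p\rfloor$, and let $M$ be the largest power of two not exceeding $p^{1/(2\Delta)}$. For sufficiently large $k_0$ and $C$, we have $M^\beta\ge3s$ and

$$N=\Theta(k),\qquad h=\Theta(k\ln p),\qquad|\mathcal L|\le N\sqrt p .$$

With $L=2sh^4$, we can also ensure that $3L|\mathcal L|\le p$.

Choose $\epsilon_1,\dots,\epsilon_L\in\{\pm1\}^h$ so that a uniform member has four-wise independent unbiased entries. For example, apply a nontrivial additive character to the values of all polynomials of degree at most three over $\mathbb F_h$, and repeat each resulting vector $2s$ times.

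Let $O_l$ be the orthogonal Hadamard matrix of order $h$, multiplied on the right by ${\rm diag}(\epsilon_l)$. Let $J\in\mathbb R^{hL\times h}$ consist of the stacked blocks $O_l/\sqrt L$. Then

$$J^TJ=I,\qquad\sum_j(Jw)_j^4\le\frac{3\|w\|^4}{hL}. \tag{5.7}$$

**Construction.** The columns of $A$ are indexed by $(l,i,v,a)\in[L]\times[3]\times\mathcal L$. The cluster of such an index is $(i,v)$, so there are $3N$ clusters.

Let $x_{l,i}(z)$ be the vector $x(z)$ placed in copy $(l,i)$. Let $U$ be the direct sum of the $3L$ copies of $U_0$. For a vector $x$ with parts $x^{l,i}\in\mathbb R^{\mathcal L}$, define $\Phi x\in(\mathbb R^h)^L$ by

$$(\Phi x)_l=\sum_{i=1}^3\Phi_0x^{l,i}.$$

Let $E_l$ have the columns $x_{l,1}(e_1),\dots,x_{l,1}(e_h)$, and put $E=(E_1,\dots,E_L)$. By (5.6), $UE=O$ and $\Phi E=I$. Also, $\|U\|\le\sqrt p$ and $\|\Phi\|\le p$.

A *relation* is a vector $\sum_{i=1}^3\theta_ix_{l,i}(z_i)$ with $\theta_i\in\{0,\pm1\}$ and $\sum_i\theta_iz_i=0$. Each relation is supported in a transversal and is annihilated by $U$ and $\Phi$.

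The vector $x_{l,1}(0)$ is a relation. If $z_j=0$, then $x_{l,1}(z+e_j)-x_{l,1}(z)-x_{l,1}(e_j)$ is the sum of the three relations

$$x_{l,1}(z+e_j)-x_{l,2}(z)-x_{l,3}(e_j),\qquad x_{l,2}(z)-x_{l,1}(z),\qquad x_{l,3}(e_j)-x_{l,1}(e_j).$$

By induction, $x_{l,1}(z)-E_lz$ is a sum of at most $4h$ relations.

Choose relations that form a basis of maximal volume for the span of all relations. By Cramer's rule, every relation has coefficients in $[-1,1]$ in this basis. Let $K$ have as columns these basis vectors multiplied by $4hp$. Then, for all $l$ and $z$,

$$x_{l,1}(z)=E_lz+K\xi\quad\text{for some }\xi\text{ with }\|\xi\|_1\le1. \tag{5.8}$$

For each $i\in[3]$, take the $N$ unit vertices $f_{i,v}$ of a regular simplex centered at the origin. Place the three simplices in mutually orthogonal spaces. Let $Q$ have column $f_{i,v}$ at every index of cluster $(i,v)$. Then $Qx_{l,i}(z)=0$, so $QE=O$ and $QK=O$.

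With $\Lambda=50p^3$, define

$$F=(\Lambda^{-1}I,\ E,\ K),\qquad H=FF^T+\frac pL\,EJJ^TE^T,\qquad A=\begin{pmatrix}H^{-1/2}\\10\Lambda Q\end{pmatrix}.$$

The last term of $H$ creates $h$ slowly converging directions, each spread evenly over the $L$ copies. We will use the least-norm identity

$$x^TH^{-1}x=\min\Big\{\|\xi\|^2+\frac Lp\|w\|^2:\ x=F\xi+EJw\Big\}. \tag{5.9}$$

**Conditioning and proof of (i).** We have $\Lambda^{-2}I\preceq H\preceq p^{O(1)}I$ and $\|Q\|\le\sqrt p$. Thus $A$ has full column rank and condition number $p^{O(1)}$.

The upper part of each column has norm at most $\Lambda$, and the lower part is $10\Lambda f_{i,v}$. Distinct vectors $f_{i,v}$ have nonpositive inner products. The cosines are therefore at least $99/101$ within a cluster and at most $1/100$ between clusters.

**Proof of (ii).** Given $r$, put $g=A^Tr$ and $\vartheta=\max_{S\in\mathcal T}\|P_Sr\|$. Every $x$ supported in a transversal satisfies

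$$|g^Tx|\le\vartheta\|Ax\|. \tag{5.10}$$

Each of the three blocks of $F$ has at most $p$ columns, and each column is supported in a transversal. By (5.9), $\|Ax\|^2$ is at most $101$ on the columns of the first block and at most $1$ on the others. Hence

$$\|F^Tg\|^2\le103\,p\,\vartheta^2 .$$

By (5.8) and (5.9), $\|Ax_{l,1}(z)\|\le\|z\|+1$. Apply (5.10) to $x_{l,1}(z)$ and to the columns of $K$. Since $\|z\|\ge1$ for $z\neq0$, we obtain

$$|g^TE_lz|\le3\vartheta\|z\|\qquad(z\in\{0,1\}^h). \tag{5.11}$$

Let $w=J^TE^Tg$ and $y=Jw$. Let $n(\theta)$ be the number of entries with $|y_j|>\theta$. Write

$$y=\int_0^\infty(1_{y>\theta}-1_{y<-\theta})\,d\theta .$$

Apply (5.11) to the $2L$ blocks of these two indicator vectors, and then use the Cauchy–Schwarz inequality. This gives

$$\|w\|^2=g^TEy\le3\vartheta\sqrt{2L}\int_0^\infty\sqrt{n(\theta)}\,d\theta .$$

By (5.7), $n(\theta)\le\min\{hL,\ 3\|w\|^4/(hL\theta^4)\}$. Splitting the integral at $\|w\|/\sqrt{hL}$ bounds it by $3\|w\|$. Thus $\|w\|^2\le162L\vartheta^2$, and

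$$\|r\|^2=g^T(A^TA)^{-1}g\le g^THg=\|F^Tg\|^2+\frac pL\|w\|^2\le265\,p\,\vartheta^2 .$$

This proves (ii) for $q=1$. For general $q$, apply it to the longest column of $R$.

**Proof of (iii).** Define $R$ by $A^TR=\Phi^TJ$. Then $\langle R,AEJ\rangle=h$, while (5.9) gives $\|AEJ\|_F^2\le hL/p$. Hence

$$\|R\|_F^2\ge hp/L. \tag{5.12}$$

Fix a block $S$ with $|S|\le m$, and note that $m\le s$. Let $x$ be supported in $S$. By (5.9), we can write

$$x=\Lambda^{-1}\xi_1+E\xi_2+K\xi_3+EJw,\qquad\|\xi_1\|^2+\|\xi_2\|^2\le\|Ax\|^2 .$$

It follows that $\|Ux\|\le\sqrt p\,\Lambda^{-1}\|Ax\|$. Moreover, $\Phi x=y+Jw$, where $y=\Lambda^{-1}\Phi\xi_1+\xi_2$ has norm at most $\sqrt2\|Ax\|$.

Since $L\ge2m$, at least half of the $L$ blocks of $\Phi x$ vanish. On each of them $y_l=-O_lw/\sqrt L$. Therefore $\|w\|\le\sqrt2\|y\|$, and $\|\Phi x\|^2\le12\|Ax\|^2$. Together these estimates give

$$\|\Psi x\|^2\le13\|Ax\|^2,\qquad\text{where }\ \Psi=\begin{pmatrix}\Phi\\\Lambda p^{-1/2}U\end{pmatrix}. \tag{5.13}$$

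Let $\Pi$ be the orthogonal projector onto the range of $\Psi_S$, and let $\Pi'$ be its leading $hL\times hL$ block. For each $j\in[h]$, (5.13) gives

$$\|P_SRe_j\|=\max_{x\neq0,\ {\rm supp}\,x\subseteq S}\frac{(Je_j)^T\Phi x}{\|Ax\|}\le\sqrt{13}\,\Big\|\Pi\binom{Je_j}0\Big\| .$$

The matrix $\Psi$ does not couple different values of $l$, so $\Pi'$ is block diagonal. The diagonal blocks of $JJ^T$ equal $I/L$. Consequently,

$$\|P_SR\|_F^2\le13\,{\rm tr}(J^T\Pi'J)=\frac{13}L\,{\rm tr}\,\Pi'. \tag{5.14}$$

Choose at most $m$ vectors $x_j$ supported in $S$ such that the $\Psi x_j$ form an orthonormal basis of the range of $\Psi_S$ and the $\Phi x_j$ are mutually orthogonal. Then ${\rm tr}\,\Pi'=\sum_j\|\Phi x_j\|^2$, and each term is at most one.

Let $V$ be spanned by those $x_j$ with $\|\Phi x_j\|^2\ge1/m$. For $x\in V$ we have $\|\Psi x\|\le\sqrt m\,\|\Phi x\|$. The vector $Ux$ has at most $mN\le p^2$ nonzero entries. Hence

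$$\|Ux\|_1\le p\|Ux\|\le p\cdot\frac{\sqrt{pm}}\Lambda\cdot p\|x\|\le\varepsilon\|x\|_1 .$$

Lemma 5.3 yields $\dim V\le2m/N$, so ${\rm tr}\,\Pi'\le2m/N+1\le3m/N$.

This bound holds for every $S\in\mathcal B_m$. By Lemma 4.1, (5.12) and (5.14),

$$\rho(\mathcal B_m)\le\max_{S\in\mathcal B_m}\frac{\|P_SR\|_F^2}{\|R\|_F^2}\le\frac{39\,m}{Nhp}.$$

Since $Nh=\Theta(k^2\ln p)$, this proves (iii). □

**Corollary 5.1.** *For $k\ge k_0$, $p\ge k^C$, $m\ge k$ and $q\ge1$, the estimate* (1.2) *holds with absolute constants. In this range, an oblivious block size of order $k+k^2(\ln p)/q$ is necessary and sufficient to match adaptive blocks of size $k$ within a constant factor on all matrices.*

*Proof.* The upper bound is Theorem 4.1. If $qm\le k^2\ln p$, then Lemma 4.1 shows that the matrix of Theorem 5.1 satisfies

$$T^{\rm ad}_{k,q}\le795\,pq,\qquad T^{\rm ob}_m\ge\frac{c\,p\,k^2\ln p}{4m}.$$

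If $qm>k^2\ln p$, a matrix with one column gives the ratio $1$. Finally, the identity matrix of order $k$ shows that oblivious blocks of size $o(k)$ never suffice. □

## 6. Conclusions

For large $k$ and $p\ge k^C$, we have determined the largest gain that inspecting the residual can bring to block CD for $AX=B$. An adaptive block of $k$ columns can be worth on the order of $k+k^2(\ln p)/q$ optimally sampled columns, and no more. Blocks with one column per cluster attain this bound. The one-step guarantee of MCCD($k$), by contrast, is always matched by fixed sampling up to a constant.

These results count iterations of Algorithm 1, which uses neither momentum nor stored search directions. They exclude the cost of finding the best block or the best distribution. The constants in Section 5 are very large, so the construction is unsuitable for numerical experiments.

Two questions remain open. The first is whether a polynomial-time adaptive rule can attain the quadratic gap. The second is whether MCCD($k$) can gain much more over many steps than its one-step guarantee indicates.
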